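# A Passivity Trichotomy for Identical Static Edge Controllers on Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much output strict passivity scalar-output agents need to be stabilized over a balanced digraph, when every edge carries the same static, nondecreasing, Lipschitz controller $\psi$ with $\psi(0)=0$. The condition of Yue and Zelazo requires an index proportional to the maximal out-degree. We determine, up to constants depending on $\psi$, how far the best choice of digraph can lower this requirement. Suppose that every node has $d$ outgoing edges, $k\ge1$ of which are one-way. The least index that suffices for all agents with radially unbounded storage is then zero if $\psi$ is linear, of order $k/d$ if $\psi$ is odd and nonlinear, and of order $d$ if $\psi$ is not odd. In particular, on suitable expanders, odd controllers need only an index independent of the degree and the network size. The lower bounds hold on every digraph of the class. They are realized by identical smooth planar agents that oscillate without agreeing.

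## 1. Introduction

Passivity allows a multi-agent system to be certified from a few properties of its components. Over an undirected graph, passive edge controllers form a passive feedback path, and any positive output passivity index of the agents gives convergence (Arcak, 2007; Bürger et al., 2014). The same is true over a balanced digraph if the coupling is linear (Chopra and Spong, 2006). Conditions for linear directed coupling are also known for agents with a shortage of passivity (Proskurnikov and Mazo, 2017; Li et al., 2019).

When the coupling is both directed and nonlinear, the feedback path can supply energy, which the agents must dissipate. Yue and Zelazo (2025a) give the stabilization condition $\alpha\varepsilon\ge d$ for balanced digraphs. Here $\varepsilon$ and $\alpha$ are the output passivity indices of the agents and controllers, and $d$ is the maximal out-degree. They note that a tighter bound may exist. Their later condition for integrator-like agents on more general digraphs also grows linearly with $d$ (Yue and Zelazo, 2025b). Both conditions predict that more communication requires more dissipation.

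We examine this prediction in the setting of their case study, where all edges carry the same static monotone controller. That study uses a linear gain and a rectifier. Consider balanced digraphs in which each node has $d$ outgoing edges, exactly $k\ge1$ of which have no reverse edge. Theorem 3 gives the index required on the best such digraph:

| Controller | Example | Required index |
|---|---|---|
| linear | $\zeta$ | $0$ |
| odd and nonlinear | $\tanh\zeta$ | $\Theta(k/d)$ |
| not odd | $\max(\zeta,0)$ | $\Theta(d)$ |

The first row is classical, and the second is our main contribution. For an odd controller, the degree can be replaced by a multiple of the *fraction* of one-way edges, and no digraph in the class allows a smaller order. For the rectifier, only a constant factor can be gained on any regular digraph. We also obtain a spectral stabilization condition for odd controllers that applies to all balanced digraphs.

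Expansion is known to give synchronization of identical Kuramoto oscillators on undirected graphs (Abdalla et al., 2022), and converse passivity theorems are known for a single feedback loop (Khong and van der Schaft, 2018). We know of no earlier degree-independent index condition for nonlinear directed coupling of general output strictly passive agents, nor of a matching lower bound.

Section 2 defines the required index and prepares two matrix estimates. Section 3 proves the spectral condition. Section 4 proves the lower bounds and the trichotomy. Section 5 treats tournaments, and Section 6 concludes.

**Notations.** We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, and $P=I-J/n$ for the projection onto the disagreement space. Expectation is $\mathsf E$, the imaginary unit is $\mathrm i$, and $x^\pm=\max(\pm x,0)$. The Euclidean and spectral norms are $\|\cdot\|$. The nuclear norm $\|H\|_*$ is the sum of the singular values of $H$. It satisfies
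$$\Big|\sum_{i,j}R_{ij}H_{ij}\Big|\le\|R\|\,\|H\|_*,\qquad \|RH\|_*\le\|R\|\,\|H\|_*.$$
It does not increase on passing to a submatrix, and for a matrix of rank $r$ it is at most $\sqrt r$ times the Frobenius norm.

## 2. Preliminaries

### 2.1. Balanced digraphs and one-way edges

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a digraph on $n\ge2$ nodes without loops or parallel edges. It is balanced, meaning that in-degree equals out-degree at each node, and it has a globally reachable node. For a balanced digraph, the latter is equivalent to weak connectivity. Let $A$ be the adjacency matrix, $d_i$ the out-degrees, $d=\max_i d_i$, and $L_o=\operatorname{diag}(d_i)-A$.

An edge $(i,j)$ is *one-way* if $(j,i)\notin\mathcal E$. By balance, the number $k_i$ of one-way edges leaving $i$ equals the number entering $i$. We use two spectral quantities,
$$\lambda=\|L_o-dP\|,\qquad s=\tfrac12\|A-A^\top\|.$$
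If all degrees equal $d$, then $\lambda=\|A-\frac dnJ\|$ is the second singular value of $A$.

A digraph is *semicomplete* if any two nodes are joined in at least one direction. It is *circulant* if $\mathcal V=\mathbb Z_n$ and its edges are $(i,i+r)$ for $r$ in a fixed set $\mathcal J$. In the circulant case, Fourier diagonalization gives
$$s=\max_{l\in\mathbb Z_n}\sum_{r\in\mathcal J}\sin(2\pi rl/n).\tag{1}$$

### 2.2. Network systems and the required passivity index

The agents are single-input single-output systems
$$\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),$$
with continuously differentiable $f_i$ and $h_i$. They may differ from one another and have any finite dimension.

**Definition 1.** An agent is *output strictly passive with index $\varepsilon>0$* (OP-$\varepsilon$) if it has a continuously differentiable, nonnegative, radially unbounded storage function $Q_i$ such that $\dot Q_i\le u_iy_i-\varepsilon y_i^2$ for all $x_i$ and $u_i$.

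For $b>0$, let $\mathcal C_b$ be the set of nondecreasing $b$-Lipschitz functions $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. Every edge carries the same $\psi\in\mathcal C_b$, so
$$u_i=u_i(y)=-\sum_jA_{ij}\,\psi(y_i-y_j).\tag{2}$$
This is the loop $u=-B_o\psi(E^\top y)$ of Yue and Zelazo (2025a). Since $\zeta\psi(\zeta)\ge\psi(\zeta)^2/b$, we can take $\alpha=1/b$, and their condition reads $\varepsilon\ge bd$.

**Definition 2.** The network is *stabilized* if every solution exists for all $t\ge0$ and has $y(t)\to0$. The *required index* $\tau(\mathcal G,\psi)$ is the infimum of the $\varepsilon>0$ for which the network is stabilized for every choice of OP-$\varepsilon$ agents.

**Lemma 1.** *Let $\sigma\ge0$. If $\sum_{i,j}A_{ij}y_i\psi(y_i-y_j)\ge-\sigma\|y\|^2$ for all $y$, then $\tau(\mathcal G,\psi)\le\sigma$. Consequently, $\tau=0$ for linear $\psi\in\mathcal C_b$, and $\tau\le bd/4$ for all $\psi\in\mathcal C_b$.*

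*Proof.* For $\varepsilon>\sigma$, we have $\sum_i\dot Q_i\le-(\varepsilon-\sigma)\|y\|^2$. Solutions are therefore bounded, and LaSalle's principle gives $y\to0$.

If $\psi(\zeta)=b'\zeta$, balance makes the sum equal to $\frac{b'}2\sum A_{ij}(y_i-y_j)^2\ge0$. In general, $\mu=\psi(y_i-y_j)$ satisfies $y_i\mu\ge\mu^2/b+y_j\mu\ge-by_j^2/4$. Sum over the edges and use that all in-degrees are at most $d$. ∎

**Problem 1.** For a given controller and given degrees, how small can $\tau(\mathcal G,\psi)$ be?

### 2.3. Tools for bounding nuclear norms

For $\psi\in\mathcal C_1$, fix a Borel version of $\psi'$ with values in $[0,1]$.

**Lemma 2.** *Let $\psi\in\mathcal C_1$ and $a_1,\dots,a_p\in\mathbb R$. Let $m,v_1,\dots,v_q$ lie in an interval of length $\ell$. Then $N_{ij}=\psi(a_i-v_j)-\psi(a_i-m)$ satisfies*
$$\|N\|_*^2\le\ell\sum_{i,j}|N_{ij}|.$$

*Proof.* Let $e_j(x)$ equal $\operatorname{sign}(v_j-m)$ between $m$ and $v_j$, and zero elsewhere. Then $N_{ij}=-\int\psi'(a_i-x)e_j(x)\,dx$. For each $x$, the integrand is a matrix of rank at most one. Since $(\psi')^2\le\psi'$, its squared nuclear norm is at most $\sum_{i,j}\psi'(a_i-x)|e_j(x)|$. This function of $x$ has integral $\sum|N_{ij}|$ and vanishes outside the interval. The Cauchy–Schwarz inequality gives the claim. ∎

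**Lemma 3.** *Let $\psi\in\mathcal C_1$ be odd and $v\in\mathbb R^q$. Then $N_{ij}=\psi(v_i-v_j)-\psi(v_i)+\psi(v_j)$ satisfies*
$$\|N\|_*\le2\sqrt2\sum_i|v_i|.$$

*Proof.* Put $e_i=\operatorname{sign}v_i$ and $U_\theta=\{i:|v_i|>\theta\}$ for $\theta>0$. Define
$$X_{ij}(\theta)=e_i\big[\psi'(e_i\theta-v_j)-\psi'(2\theta)\big]\quad\text{for }i,j\in U_\theta,$$
and set the other entries to zero. This matrix has at most two distinct nonzero rows, and its entries lie in $[-1,1]$. Hence $\|X(\theta)\|_*\le\sqrt2\,|U_\theta|$.

Suppose $r=|v_i|\le|v_j|$. Oddness gives $\psi((e_j-e_i)r)=\frac12(e_j-e_i)\psi(2r)$, so
$$\int_0^\infty X_{ij}\,d\theta=\psi(v_i-v_j)+\psi(v_j)-\tfrac{e_i}2\psi(2r),\qquad \int_0^\infty X_{ji}\,d\theta=\psi(v_i)-\tfrac{e_i}2\psi(2r).$$
As $N$ is skew-symmetric, $N=\int_0^\infty(X-X^\top)\,d\theta$. Finally, $\int_0^\infty|U_\theta|\,d\theta=\sum_i|v_i|$. ∎

## 3. A passivity analysis for odd couplings

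We compare the feedback path with that of the complete graph, which is passive when $\psi$ is odd. As in the expander mixing lemma (Alon and Chung, 1988), the error is bounded by a spectral norm times a nuclear norm. The task is to control this nuclear norm by the dissipation of the complete graph, with no loss depending on $n$ or on the signal amplitude.

Write $g(\zeta)=\zeta\psi(\zeta)$. For odd $\psi\in\mathcal C_1$, the function $g$ is even, nondecreasing in $|\zeta|$, and at least $\psi^2$.

### 3.1. The matrix of controller outputs

The inequality $\psi^2\le g$ bounds the Frobenius norm of the matrix below by $\sqrt D$. We show that its nuclear norm obeys the same bound up to a constant. The first step uses an adaptive partition, in the manner of Birman and Solomyak (1977).

**Proposition 1.** *Let $\psi\in\mathcal C_1$ be odd and $v\in\mathbb R^n$. Put $K_{ij}=\psi(v_i-v_j)$ and $D=\sum_{i,j}g(v_i-v_j)$. Then $\|K\|_*\le18.8\sqrt D$.*

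*Proof.* If $D=0$, then $K=0$. Otherwise set
$$\eta=\sqrt D/n,\qquad \psi_0=\max(-\eta,\min(\psi,\eta)),\qquad \psi_1=\psi-\psi_0.$$
Both functions are odd members of $\mathcal C_1$, bounded in modulus by $|\psi|$. Write $K=K_0+K_1$ accordingly. Neither matrix changes when a constant is added to all $v_i$, so we may center $v$ differently in the two steps.

*Step 1: the bounded part.* The function $p(x)=\sum_i\psi_0(x-v_i)$ is continuous and nondecreasing, and it has a zero. Center $v$ so that $p(0)=0$, and put $\Phi(x)=\sqrt{xp(x)}$. By oddness,
$$\sum_j\Phi(v_j)^2=\tfrac12\sum_{i,j}(v_j-v_i)\psi_0(v_j-v_i)\le D/2.\tag{3}$$
If $xx'\ge0$, then $x'p(x)+xp(x')\ge2\Phi(x)\Phi(x')$. Hence
$$(x'-x)\big(p(x')-p(x)\big)\le\big(\Phi(x')-\Phi(x)\big)^2.\tag{4}$$

Let $\Delta=\eta\sqrt n=\sqrt{D/n}$. Group the columns $j$ according to whether $v_j\ge0$ and according to the integer $r=\lfloor\Phi(v_j)/\Delta\rfloor$. Take a nonempty group $\Gamma$, with smallest value $x$ and largest value $x'$. From its columns subtract the matrix with entries $\psi_0(v_i-x)$. That matrix has rank at most one and nuclear norm at most $\Delta\sqrt{|\Gamma|}$. By Lemma 2 and (4), the remainder has squared nuclear norm at most
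$$(x'-x)\,|\Gamma|\,\big(p(x')-p(x)\big)\le\Delta^2|\Gamma|.$$

There are at most two groups for each $r$, and (3) gives $\sum_\Gamma r_\Gamma^2|\Gamma|\le n/2$. Treat $r=0$ separately and apply Cauchy–Schwarz to the other groups:
$$\|K_0\|_*\le2\Delta\sum_\Gamma\sqrt{|\Gamma|}\le2\Delta\Big(\sqrt{2n}+\sqrt{\tfrac n2\cdot\tfrac{\pi^2}3}\Big)\le5.4\sqrt D.$$

*Step 2: the remaining part.* If $\psi\le\eta$ everywhere, then $K_1=0$. Otherwise choose $t>0$ with $\psi(t)=\eta$. Then $\psi_1$ vanishes on $[-t,t]$, and
$$t|\psi_1(\zeta)|\le g(\zeta)\ \text{ for all }\zeta,\qquad \eta|\zeta|\le g(\zeta)\ \text{ for }|\zeta|>t.$$
Center $v$ at a median. For each $i$, at least $n/2$ indices $j$ satisfy $|v_i-v_j|\ge|v_i|$. Thus $\sum_ig(v_i)\le2D/n$.

Put $N_{ij}=\psi_1(v_i-v_j)-\psi_1(v_i)+\psi_1(v_j)$. Then
$$\|K_1-N\|_*\le2\sqrt n\,\|\psi_1(v)\|\le2\sqrt{2D}.$$
Split $N$ into three blocks.

- On the columns with $|v_j|\le t$, Lemma 2 applies with $m=0$ and $\ell=2t$. The squared nuclear norm is at most $2t\sum_{i,j}\big(|\psi_1(v_i-v_j)|+|\psi_1(v_i)|\big)\le6D$.
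- The block $|v_i|\le t<|v_j|$ is the negative transpose of a submatrix of the first block. Its nuclear norm is at most $\sqrt{6D}$.
- On the block $|v_i|,|v_j|>t$, Lemma 3 bounds the nuclear norm by $2\sqrt2\sum_ig(v_i)/\eta\le4\sqrt{2D}$.

Therefore $\|K_1\|_*\le(6\sqrt2+2\sqrt6)\sqrt D\le13.4\sqrt D$. Adding the two steps proves the claim. ∎

### 3.2. The feedback path

The supply rate contains an extra factor $y_i$, which may be large at a few nodes. At those nodes we replace the supply by a simpler lower bound.

**Proposition 2.** *Let $W$ be a nonnegative $n\times n$ matrix whose row and column sums all equal $\beta>0$, and put $R=W-\frac\beta nJ$. For every odd $\psi\in\mathcal C_b$ and every $y\in\mathbb R^n$,*
$$\sum_{i,j}W_{ij}\,y_i\psi(y_i-y_j)\ge-3000\,b\,\frac{\|R\|^2}\beta\,\|y\|^2.$$

*Proof.* Dividing $\psi$ by $b$, we may take $b=1$. Monotonicity and oddness give
$$y_i\psi(y_i-y_j)\ge y_i^+\psi(y_i^+-y_j^+)+y_i^-\psi(y_i^--y_j^-).$$
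It therefore suffices to treat $y\ge0$ with $y\ne0$. Let $c$ be the mean of the $y_i$, and set $T=4c\le4\|y\|/\sqrt n$. Define
$$C=\{i:y_i\le T\},\qquad U=\{i:y_i>T\},\qquad z_i=(y_i-T)^+.$$
The convex function $\Psi(z)=\int_0^z\psi$ satisfies $\psi(z)^2/2\le\Psi(z)\le z\psi(z)$ for $z\ge0$.

*Step 1: an entrywise bound.* Put
$$H_{ij}=\begin{cases}-y_j\psi(z_i)-y_i\psi(z_j),&i,j\in U,\\ \min(y_i,T)\,\psi(y_i-y_j),&\text{otherwise.}\end{cases}$$
We claim that
$$y_i\psi(y_i-y_j)\ge\Psi(z_i)+H_{ij}.\tag{5}$$
For $i\in C$, equality holds. For $i\in U$ and $j\in C$, use $z_i\psi(y_i-y_j)\ge z_i\psi(z_i)\ge\Psi(z_i)$. For $i,j\in U$ with $z_i\ge z_j$, convexity gives
$$y_i\psi(z_i-z_j)\ge\Psi(z_i-z_j)\ge\Psi(z_i)-z_j\psi(z_i),$$
which implies (5). For $i,j\in U$ with $z_i<z_j$, use $y_i\psi(z_i-z_j)\ge-y_i\psi(z_j)$ and $\Psi(z_i)\le y_j\psi(z_i)$.

*Step 2: the sum of the entries.* Define the nonnegative numbers
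$$M_1=\tfrac12\sum_{i,j\in C}g(y_i-y_j),\qquad M_2=n\sum_i\Psi(z_i),\qquad M_3=\tfrac13\sum_{i\in U,\,j\in C}(T-y_j)\psi(y_i-y_j),$$
and let $M=M_1+M_2+M_3$. We have $\sum_{j\in C}(T-y_j)\ge\sum_j(T-y_j)=3nc$. It follows that
$$M_3\ge nc\sum_i\psi(z_i),\qquad M_3\ge c\sum_{i\in U,\,j\in C}\psi(y_i-y_j).\tag{6}$$
The first inequality uses $y_i-y_j\ge z_i$. The second is Chebyshev's sum inequality for each fixed $i$, since $T-y_j$ and $\psi(y_i-y_j)$ are both nonincreasing in $y_j$. Hence
$$\sum_{i,j}\big(\Psi(z_i)+H_{ij}\big)=M_1+M_2+3M_3-2\sum_{j\in U}y_j\sum_{i\in U}\psi(z_i)\ge M.\tag{7}$$

*Step 3: the nuclear norm.* Let $K_{ij}=\psi(y_i-y_j)$. Proposition 1 gives $\|K_{CC}\|_*\le18.8\sqrt{2M_1}$. Also $\|\psi(z)\|^2\le2M_2/n$. Lemma 2 with $m=\ell=T$, together with (6), then gives
$$\|K_{CU}\|_*=\|K_{UC}\|_*\le\sqrt{2M_2}+2\sqrt{M_3}.$$
The corresponding blocks of $H$ are obtained by multiplying rows by numbers in $[0,T]$. The last block satisfies $\|H_{UU}\|_*\le2\|y\|\,\|\psi(z)\|$. By Cauchy–Schwarz,
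$$\|H\|_*\le\frac{\|y\|}{\sqrt n}\Big(75.2\sqrt{2M_1}+10\sqrt{2M_2}+16\sqrt{M_3}\Big)\le\|y\|\sqrt{12000M/n}.$$

Multiply (5) by $W_{ij}\ge0$ and sum. Since $R\mathbf 1=0$, the terms $R_{ij}\Psi(z_i)$ sum to zero. By (7),
$$\sum_{i,j}W_{ij}y_i\psi(y_i-y_j)\ge\beta\frac Mn-\|R\|\,\|y\|\sqrt{12000\frac Mn}.$$
Minimizing over $M\ge0$ completes the proof. ∎

**Theorem 1.** *Let $\psi\in\mathcal C_b$ be odd. For every balanced digraph $\mathcal G$ as in Section 2.1,*
$$\tau(\mathcal G,\psi)\le3000\,b\,\lambda^2/d.$$
*If $\mathcal G$ is semicomplete, then also $\tau(\mathcal G,\psi)\le6000\,b\,s^2/n$.*

*Proof.* For the first bound take $W=dI-L_o$, so that $\beta=d$ and $\|R\|=\lambda$. For the second take $W=\frac12(J+A-A^\top)$, so that $\beta=n/2$ and $\|R\|=s$. In both cases $W$ is nonnegative, and balance gives the required row and column sums.

In both cases $A-W$ is symmetric and nonnegative off the diagonal. Therefore
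$$\sum_{i,j}(A-W)_{ij}\,y_i\psi(y_i-y_j)=\tfrac12\sum_{i\ne j}(A-W)_{ij}\,g(y_i-y_j)\ge0.$$
Apply Proposition 2 and Lemma 1. ∎

## 4. Limits of stabilization over balanced digraphs

Adding a common offset $c$ to the outputs leaves the inputs (2) unchanged, and adds $cu_i$ to the power received by agent $i$. If some output pattern gives all inputs a nonzero mean of the same sign, a large offset therefore feeds energy to every agent. We first turn such patterns into closed-loop solutions, and then construct the patterns.

### 4.1. Agents that sustain an oscillation

**Definition 3.** The pair $(\mathcal G,\psi)$ *oscillates at level $\varepsilon>0$* if there is one $C^\infty$ agent with state in $\mathbb R^2$ such that:

1. it is OP-$\varepsilon$ with storage $Q(x)=\|x\|^2/2$, and its origin is globally asymptotically stable for $u=0$;
2. every state is asymptotically reachable from $0$, that is, it lies on a trajectory tending to $0$ as $t\to-\infty$;
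3. the network of $n$ copies has a periodic solution whose output does not stay in $\operatorname{span}\mathbf 1$.

In this case both stabilization and output agreement fail, and $\tau(\mathcal G,\psi)\ge\varepsilon$. The second property is the reachability assumption of Yue and Zelazo (2025a).

The next proof shares time among several output patterns, as in proofs that the S-procedure is lossless (Megretski and Treil, 1993).

**Proposition 3.** *Let $\psi\in\mathcal C_b$ and $\varepsilon>0$. Let $Y$ be a random vector with finitely many values, all in $(0,\infty)^n$ or all in $(-\infty,0)^n$. If*
$$\mathsf E[u_i(Y)Y_i]>\varepsilon\,\mathsf E[Y_i^2]\quad\text{for every }i,$$
*then $(\mathcal G,\psi)$ oscillates at level $\varepsilon$.*

*Proof.* Choose a smooth $2\pi$-periodic curve $y^*(t)$ that rests at each value of $Y$ for a fraction of the period close to its probability. In the remaining time, let it move between these values along line segments. If that time is short enough, each function
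$$p_i(t)=u_i(y^*(t))\,y_i^*(t)-\varepsilon y_i^*(t)^2$$
has mean $\bar p_i>0$. In particular $u(y^*)\not\equiv0$, so $y^*$ does not stay in $\operatorname{span}\mathbf 1$.

The functions $q_i(t)=q_i(0)+\int_0^t(p_i-\bar p_i)$ are periodic. Choose the $q_i(0)$ so that their ranges $I_i$ are disjoint subsets of $(1,\infty)$. Choose a smooth positive function $\gamma$ on $\mathbb R$ with $\gamma(q)=\bar p_i/(2q)$ on $I_i$. Choose a smooth, nowhere vanishing function $\phi$ on $\mathbb R^2$ such that
$$\phi(x)=y_i^*(\theta)/\|x\|^2\quad\text{when }Q(x)\in I_i,$$
where $\theta$ is the polar angle of $x$. A partition of unity provides $\phi$, because the compact annuli are disjoint and all prescribed values have one sign.

Define the agent by
$$\dot x=\Omega x+\big[\phi(x)(u-\varepsilon y)-\gamma(Q(x))\big]x,\qquad y=\phi(x)\|x\|^2,\qquad \Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Then $\dot\theta=1$ away from the origin, and
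$$\dot Q=uy-\varepsilon y^2-2Q\gamma(Q).$$
This proves the first property. The input $u=\varepsilon y+(1+\gamma(Q))/\phi$ gives $\dot x=(\Omega+I)x$, which proves the second. Finally, $\theta_i(t)=t$ and $Q(x_i(t))=q_i(t)$ define a solution of the network with output $y^*$. ∎

**Lemma 4.** *Let $\psi\in\mathcal C_b$ and $a,m>0$. Let $V$ be a random vector with finitely many values in $[-a,a]^n$. Suppose that the numbers $\mathsf E[u_i(V)]$ all have the same sign and modulus at least $m$. Then $(\mathcal G,\psi)$ oscillates at every level $\varepsilon<m^2/(18a^2bd)$.*

*Proof.* Since $|u_i(V)|\le2abd$, the number $c=4a^2bd/m$ is at least $2a$. Put $Y=V\pm c\mathbf 1$, using the common sign of the means. All coordinates of $Y$ have that sign, and $u(Y)=u(V)$. Moreover,
$$\mathsf E[u_i(Y)Y_i]\ge cm-2a^2bd=2a^2bd,\qquad \mathsf E[Y_i^2]\le(3c/2)^2.$$
The ratio of these bounds is $m^2/(18a^2bd)$, so Proposition 3 applies. ∎

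### 4.2. The bias created by one-way edges

Independent, identically distributed outputs give zero mean input when $\psi$ is odd. We need a pattern correlated with the edge directions at every node. The square-root gain below parallels the bound of Berger and Shor (1997) for acyclic subgraphs. The random division into fixed and responding nodes is a device used by Barak et al. (2015). Here a conjugation symmetry cancels the effect of common neighbors.

**Lemma 5.** *There is a random vector $w\in\mathbb C^n$ with finitely many values such that, for every $i$,*
$$|w_i|\le1,\qquad \mathsf E[w_i]=0,\qquad \sum_jA_{ij}\,\mathsf E\big[\operatorname{Im}(w_i\bar w_j)\big]\ge\sqrt{k_i}/8.$$

*Proof.* Put $B=A-A^\top$. Make each node a leader or a follower by independent fair coins. Independently, draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\{\pm1,\pm\mathrm i\}$. For a leader set $w_i=\xi_i$. For a follower set
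$$w_i=\mathrm i\,Z_i/|Z_i|,\qquad Z_i=\sum_{l\text{ leader}}B_{il}\xi_l,$$
with the convention $0/0=0$. The symmetry $\xi\mapsto-\xi$ gives $\mathsf E[w]=0$.

Condition on the set of leaders, and fix an edge $(i,j)$. If both ends have the same role, the symmetry $\xi\mapsto\bar\xi$ conjugates $w_i\bar w_j$. Its imaginary part then has mean zero.

Suppose $i$ is a follower and $j$ a leader. Then $\operatorname{Im}(w_i\bar w_j)=\operatorname{Re}(Z_i\bar\xi_j)/|Z_i|$. If $B_{ij}=0$, this has mean zero by independence. Otherwise $Z_i$ is a sum of $r$ independent, identically distributed terms, where $1\le r\le2k_i$, and one of them is $B_{ij}\xi_j$. By exchangeability, the mean is $B_{ij}\mathsf E|Z_i|/r$. Since $\mathsf E|Z_i|^2=r$ and $\mathsf E|Z_i|^4=2r^2-r$, Hölder's inequality gives
$$\frac{\mathsf E|Z_i|}r\ge\frac{(\mathsf E|Z_i|^2)^{3/2}}{r\,(\mathsf E|Z_i|^4)^{1/2}}\ge\frac1{\sqrt{2r}}\ge\frac1{2\sqrt{k_i}}.$$

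If $i$ is a leader and $j$ a follower, the same computation makes the mean a nonnegative multiple of $-B_{ji}=B_{ij}$.

Now average over the roles. Two-way edges contribute zero, and each of the $k_i$ one-way edges leaving $i$ contributes at least $1/(8\sqrt{k_i})$. ∎

**Theorem 2.** *For each nonlinear $\psi\in\mathcal C_b$ there is $c_\psi>0$, independent of the digraph, such that $(\mathcal G,\psi)$ oscillates at every level $0<\varepsilon\le c_\psi q^2/d$ in each of the following cases:*

1. *$\psi$ is odd and $q=\min_i\sqrt{k_i}/8$;*
2. *$\psi$ is odd, $\mathcal G$ is circulant and $q=s$;*
3. *$\psi$ is not odd and $q=\min_id_i$.*

*In particular, $\tau(\mathcal G,\psi)\ge c_\psi q^2/d$.*

*Proof.* We may assume $q>0$. In cases 1 and 2 there is a finitely valued random vector $w$ with $|w_i|\le1$, $\mathsf E[w]=0$ and
$$\sum_jA_{ij}\,\mathsf E\big[\operatorname{Im}(w_i\bar w_j)\big]\ge q\quad\text{for all }i.\tag{8}$$
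In case 1 this is Lemma 5. In case 2 take $w_j=\xi e^{-2\pi\mathrm ilj/n}$, where $\xi$ is a fair random sign and $l$ attains the maximum in (1).

A continuous additive function is linear. Since $\psi$ is odd and nonlinear, there are therefore $a_0,a_1,a_2$ with
$$\kappa=\psi(a_1-a_0)+\psi(a_2-a_1)+\psi(a_0-a_2)\ne0.$$
Let $a=\max_r|a_r|$ and $\omega=e^{2\pi\mathrm i/3}$. A skew-symmetric array on $\mathbb Z_3$ whose sum around the triangle vanishes is a difference of potentials. Thus, for some $\nu_0,\nu_1,\nu_2$,
$$\psi(a_r-a_{r'})=\nu_r-\nu_{r'}+\frac{2\kappa}{3\sqrt3}\operatorname{Im}\omega^{r-r'}.$$

Given $w$, choose labels $\sigma_i\in\mathbb Z_3$ independently with
$$\Pr(\sigma_i=r\mid w)=\tfrac13\big(1+\operatorname{Re}(w_i\omega^{-r})\big),$$
and put $V_i=a_{\sigma_i}$. Each $\sigma_i$ is unconditionally uniform, and $\mathsf E[\omega^{\sigma_i}\mid w]=w_i/2$. For $i\ne j$ the potentials cancel in expectation, and
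$$\mathsf E[\psi(V_i-V_j)]=\frac\kappa{6\sqrt3}\,\mathsf E\big[\operatorname{Im}(w_i\bar w_j)\big].$$
By (8), Lemma 4 applies with $m=|\kappa|q/(6\sqrt3)$.

In case 3, choose instead $a>0$ with $\kappa=\psi(2a)+\psi(-2a)\ne0$. Let the $V_i$ be independent and uniform on $\{\pm a\}$. Then $\mathsf E[u_i(V)]=-\kappa d_i/4$, so Lemma 4 applies with the same formula for $m$.

In every case $m^2/(18a^2bd)=\kappa^2q^2/(1944a^2bd)$. We may take $c_\psi=\kappa^2/(2000a^2b)$. ∎

### 4.3. The best digraphs

For integers $1\le k\le d$, let $\mathbb G(d,k)$ consist of the digraphs of Section 2.1 with $d_i=d$ and $k_i=k$ at every node. We can now answer Problem 1.

**Theorem 3.** *Let $\psi\in\mathcal C_b$, and let $\tau^*$ be the infimum of $\tau(\mathcal G,\psi)$ over $\mathcal G\in\mathbb G(d,k)$. For all $1\le k\le d$:*

1. *if $\psi$ is linear, then $\tau^*=0$;*
2. *if $\psi$ is odd and nonlinear, then $\dfrac{c_\psi}{64}\,\dfrac kd\le\tau^*\le150000\,b\,\dfrac kd$;*
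3. *if $\psi$ is not odd, then $c_\psi d\le\tau^*\le bd/4$.*

*Moreover, for each $d\ge3$ there are arbitrarily large $\mathcal G\in\mathbb G(d,d)$ such that $\tau(\mathcal G,\psi)\le12000\,b$ for every odd $\psi\in\mathcal C_b$.*

*Proof.* Rudin (1959) shows that there are signs $\rho_1,\rho_2,\ldots\in\{\pm1\}$, the Rudin–Shapiro sequence, such that
$$\Big|\sum_{r=1}^k\rho_re^{\mathrm ir\theta}\Big|\le5\sqrt k\quad\text{for all }k\text{ and }\theta.$$
Take $n=d+k+1$. From the complete digraph on $\mathbb Z_n$, delete the edges $(i,i-\rho_rr)$ for all $i$ and $1\le r\le k$. The residues $\pm1,\dots,\pm k$ are distinct, so the result is a semicomplete circulant member of $\mathbb G(d,k)$.

The two-way edges cancel in (1), which gives $s\le5\sqrt k$. Theorem 1 yields the upper bound in statement 2. The other bounds in statements 1–3 follow from Lemma 1 and Theorem 2.

For the last claim, Marcus et al. (2015) construct arbitrarily large simple $d$-regular bipartite Ramanujan graphs for every $d\ge3$. Their biadjacency matrices are $0$–$1$ matrices $A$ with all row and column sums $d$ and
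$$\|A-\tfrac dnJ\|\le2\sqrt{d-1}.$$
These properties survive any permutation of the columns. Read $A$ as the adjacency matrix of a digraph, temporarily allowing loops. Choose the permutation that minimizes the number of loops plus the number of two-way pairs. We use a switching argument like that of Sauer and Spencer (1978) to show that this minimum is zero when $n>1+2d+4d^2$.

Suppose a node $v$ has a loop or belongs to a two-way pair. Choose $v'$ at undirected distance at least three from $v$, and exchange columns $v$ and $v'$. This destroys all the old loops and two-way pairs at $v$ and $v'$. Each new edge joins two distinct, previously nonadjacent nodes. The only possible new two-way pair is therefore $\{v,v'\}$, and it arises only from two old loops. The count decreases, a contradiction.

The resulting digraph is connected because $\lambda\le2\sqrt{d-1}<d$. It belongs to $\mathbb G(d,d)$, and Theorem 1 gives $\tau\le12000\,b$. ∎

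The order $k/d$ has a direct interpretation. On any digraph of the class, the one-way edges can produce a mean input of order $\sqrt k$. At offset $c$, an agent then receives power of order $c\sqrt k$, loses order $d$ through its edges, and must dissipate order $\varepsilon c^2$. Some offset gives a net gain when $\varepsilon$ is a small multiple of $k/d$. Theorem 1 shows that, on the Rudin–Shapiro digraphs, no other mechanism does better by more than a constant factor.

The results have three limitations. First, the constants are crude: the first bound of Theorem 1 improves on $bd/4$ only when $\lambda/d$ is below about $1/110$. Second, the controllers must be identical, static and monotone. Third, the lower bounds concern the worst OP-$\varepsilon$ agent, whose construction depends on the digraph. They restrict every criterion that describes the agents only by their index, but a particular agent model may need less.

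## 5. Case study: Tournaments

Let $n=2d+1$ be a prime congruent to $3$ modulo $4$. We compare two circulant tournaments. In the *Paley tournament*, $\mathcal J$ is the set of nonzero squares modulo $n$. In the *carousel tournament*, $\mathcal J=\{1,\dots,d\}$. Both have degree $d$, a complete underlying graph, and $\frac12(L_o+L_o^\top)=\frac n2P$. The linear controller has required index zero on both.

**The controller $\psi=b\tanh$.** For the Paley tournament, the quadratic Gauss sum in (1) gives $s=\sqrt n/2$. Theorems 1 and 2 yield
$$c_\psi/2\le\tau\le1500\,b\quad\text{for every such }n.$$
For the carousel tournament, taking $l=1$ in (1) gives $s\ge\frac12\cot\frac\pi{2n}$. Theorem 2 and Lemma 1 then give $\tau=\Theta(d)$. A sufficient condition that sees the digraph only through its degrees, its underlying graph and the symmetric part of $L_o$ must therefore lose a factor of order $d$ on the Paley tournament.

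**The rectifier $\psi(\zeta)=b\max(\zeta,0)$.** Put $t_0=1/(e^2-1)$ and $X_i=1/(t_0+R_i)$, where the $R_i$ are independent and uniform on $[0,1]$. Then $\mathsf E[X_i]=2$ and $R_iX_i^2=X_i-t_0X_i^2$. For $i\ne j$,
$$\mathsf E\big[X_i(X_j-X_i)^+\big]=\tfrac12(\mathsf E[X_i])^2-\mathsf E[R_iX_i^2]=t_0\,\mathsf E[X_i^2].$$
Thus $Y=-X$ satisfies $\mathsf E[u_i(Y)Y_i]=bdt_0\,\mathsf E[Y_i^2]$. For $\varepsilon<bdt_0$, a sufficiently fine rounding of $Y$ meets the hypothesis of Proposition 3. Hence
$$\frac{bd}{e^2-1}\le\tau\le\frac{bd}4.$$
This argument applies to every $d$-regular digraph. For the rectifier, the condition $\varepsilon\ge bd$ can be relaxed by a factor of at most $e^2-1\approx6.39$ on any of them.

## 6. Concluding remarks

For a common static, nondecreasing, Lipschitz edge controller, we found the order of the least passivity index attainable on regular balanced digraphs with $k$ one-way edges leaving each node. It is zero for linear controllers, proportional to $k/d$ for odd nonlinear controllers, and proportional to $d$ for all others. The sharp constants in the odd case remain open, as does the corresponding question when the agents are restricted to be linear and time-invariant.
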